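# Sharp Oracle and Query Thresholds for Multi-Step Control with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficiently long sampling horizon makes off-policy linear TD-learning converge at every discount factor $\gamma$. This paper determines, in black-box models of computation, how far trajectory data can achieve the same for control. We assume that there are $A\ge2$ actions and that $Q^*$ is a combination of $m$ features bounded by one, with coefficient $\ell_1$-norm at most one. The first part shows that one-step backups suffice when $\gamma^2A\le1$. At any fixed accuracy, they need a number of least-squares fits independent of $m$, or $O(m)$ statistical queries. The second part shows that multi-step methods cannot move this threshold. Whenever $\gamma^2A>1$, some fixed accuracy requires $\Omega(m)$ calls to an approximate least-squares oracle of fixed radius and error, even with arbitrarily many adaptively collected trajectories of any length. It also requires $\Omega(m^2)$ statistical queries of any fixed horizon and tolerance. More generally, an oracle that selects among products of at most $k$ features avoids $\Omega(m)$ calls at every accuracy if and only if $\gamma^{2\lceil k/2\rceil}A\le1$.

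## I. Introduction

Value-based reinforcement learning (RL) turns a sequential decision problem into a sequence of regression problems [1]. Temporal-difference (TD) learning, Q-learning and fitted value iteration all construct targets from experience and fit a function to them. When function approximation, off-policy data and bootstrapping are combined, this scheme can fail even if the desired value function is exactly representable. The combination is known as the deadly triad.

For policy evaluation, multi-step returns provide a remedy. Lee [2] proved that the projected $n$-step Bellman operator is a contraction for large $n$, and that off-policy $n$-step TD-learning converges for large $n$. Lim and Lee [3] gave further horizon bounds. These results hold at every discount factor.

For control, the picture is incomplete. Carvalho, Santos and Melo [4] obtain a similar contraction from powers of the optimality operator, but their algorithm needs a simulator that tries every action at the states it encounters. With ordinary trajectories, linear Q-learning converges under a covariance condition [5], [6]. For uniformly random behavior over $A$ actions, that condition holds for all linearly independent features when $\gamma^2A<1$. It is natural to expect that longer returns, traces or better exploration would relax so restrictive a requirement.

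Existing hardness results do not settle this question. The statistical lower bound for linear $Q^*$ in [7] uses exponentially many actions. The computational lower bounds in [8], [9], and the separation of RL from regression in [10], use horizons that grow with the problem size. To our knowledge, no earlier result locates the boundary for a given $\gamma$ and $A$.

We show that the boundary is exactly $\gamma^2A=1$, for every $A\ge2$. The setting is learning from trajectories with bounded features and an $\ell_1$-bounded linear $Q^*$. The analysis has two parts.

1. **One-step algorithms below the threshold.** If $\gamma^2A\le1$, a near-optimal policy can be found with a number of least-squares fits independent of the number $m$ of features, or with $O(m)$ statistical queries. If $\gamma^pA\le1$ for an even $p$, an oracle that selects among products of at most $p-1$ features suffices (Theorem 1).

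2. **Lower bounds above the threshold.** If $\gamma^pA>1$, there is an MDP with linear $Q^*$ in which, under random actions, each product of at most $p$ features is independent of the entire reward sequence (Theorem 2). At a fixed small accuracy, $\Omega(m)$ oracle calls are then necessary (Theorem 3). For $p=2$, this gives lower bounds for approximate least squares (Corollary 2) and for statistical queries of any fixed horizon (Theorem 4).

For example, with two actions, control reduces to least squares exactly when $\gamma\le1/\sqrt2$. At $\gamma=0.99$, the least sufficient oracle degree is exactly $69$. The obstruction is computational, because Theorem 1 with large $p$ shows that $O(\log m)$ transitions suffice at every fixed discount factor and accuracy.

The main contribution is the second part. Its construction uses a combination lock [11], values that grow geometrically as in [12], and moment matching in the spirit of [13]. The first part combines the $L^p$ analysis of value iteration [14] with the boosting procedure for multicalibration [15], [16]. Calibration has been applied to value estimation in [17].

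## II. Preliminaries

### A. Notation

We write $\mathbf 1[\cdot]$ for an indicator and $\operatorname{clip}$ for truncation to $[0,1]$, and we set $0^0=1$. The letter $p$ always denotes a positive even integer. Constants, and the polynomials denoted by $\operatorname{poly}$, may depend on $\gamma$, $A$ and $p$. They never depend on $m$ or on the number of states.

### B. Markov decision process

An MDP has a finite state space $\mathcal S$, an action space $\mathcal A$ of size $A\ge2$, an initial distribution $d$, and a discount factor $\gamma\in(0,1)$. The pair $(r_{t+1},s_{t+1})$ is drawn from a law that depends on $(s_t,a_t)$. Rewards lie in $[0,1-\gamma]$, so all values lie in $[0,1]$. The optimality operator is

$$(TQ)(s,a)=\mathbb E\big[r+\gamma\max_{a'}Q(s',a')\mid s,a\big].$$

Its unique fixed point is $Q^*$, and $V^*(s)=\max_aQ^*(s,a)$. A policy $\pi$ may be randomized and history dependent. Its expected discounted return from $d$ is $J(\pi)$, and the optimal return is $J^*$.

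**Assumption 1.** The features $\phi_1,\dots,\phi_m$ map $\mathcal S\times\mathcal A$ to $[-1,1]$, and $Q^*=\sum_i\theta_i^*\phi_i$ with $\|\theta^*\|_1\le1$.

A learner is *$\epsilon$-accurate* if its output $\hat\pi$ satisfies $\mathbb E[J^*-J(\hat\pi)]\le\epsilon$ for every MDP satisfying Assumption 1 with the given $(\gamma,A,m)$, and for every valid implementation of its oracle. Its cost is the worst-case number of oracle calls.

### C. Models of computation

In the first two models, the learner runs trajectories from $d$. It chooses the actions and the trajectory lengths, and it observes the rewards. It has unlimited computation and an arbitrary finite budget of transitions, but it cannot restart from a visited state.

The learner sees states only through the functions returned by its oracle. It can evaluate these functions at every past or future visited state, for all actions. Its output policy is restricted in the same way. This describes a feature set that is too large to scan and is accessed through a supervised learning routine.

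**Definition 1 (Least-squares oracle).** The oracle has a radius $B\ge1$ and an error $\alpha>0$. It receives pairs $(s_j,a_j)$ with visited states $s_j$, real targets $y_j$, and weights $w_j\ge0$ that sum to one. It returns $\phi^T\theta$ with $\|\theta\|_1\le B$, where

$$\sum_jw_j\big(\phi(s_j,a_j)^T\theta-y_j\big)^2$$

is within $\alpha$ of its minimum over that ball.

The targets and weights are arbitrary. They may encode $n$-step returns, $\lambda$-returns, importance ratios, emphatic weights or exploration bonuses computed from what the learner has seen.

A *monomial of degree at most $k$* is a product of at most $k$ features, all evaluated at the same pair $(s,a)$. Repetitions and the empty product are allowed.

**Definition 2 (Selection oracle of degree $k$).** The learner supplies a rule that scores each monomial of degree at most $k$. The score may depend arbitrarily on the name of the monomial and on its values at the visited states, for all actions. The oracle returns the monomial with the highest score, breaking ties by a fixed order.

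The third model places no restriction on access to features. It counts the expectations that the learner computes [18].

**Definition 3 (Statistical query).** A query of horizon $n$ is a function $\psi$, with values in $[-1,1]$, of the actions, the rewards and all feature vectors $\phi(s_t,a)$ along an $n$-step trajectory. The answer is within a tolerance $\tau$ of $\mathbb E\psi$ under uniformly random actions. The output policy may use all features.

Up to normalization, an expected update of $n$-step TD or gradient TD [2] consists of $O(m)$ such queries. Other behavior policies can be simulated by importance weighting, at the cost of a factor $A^n$ in the tolerance.

## III. One-step fitted iteration below the threshold

Throughout this section, $\gamma^pA\le1$. Let $\mathbb E_t$ denote expectation over the transition at time $t$ under uniformly random actions, and put

$$\|f\|_t=\big(\mathbb E_t|f(s_t,a_t)|^p\big)^{1/p}.$$

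**Lemma 1.** For all $Q,Q'$ and $t$, we have $\|TQ-TQ'\|_t\le\|Q-Q'\|_{t+1}$.

*Proof.* Apply Jensen's inequality and bound the maximum over actions by the sum:

$$\|TQ-TQ'\|_t^p\le\gamma^p\,\mathbb E_t\max_a|(Q-Q')(s_{t+1},a)|^p\le\gamma^pA\,\|Q-Q'\|_{t+1}^p.\qquad\blacksquare$$

We therefore need a fitting step that does not increase the $L^p$ distance to $Q^*$.

**Algorithm 1** (parameters $n$ and $\alpha$). Set $Q_n=0$. For $t=n-1,\dots,0$:

1. Set $Q=0$, and define the target $y=r_{t+1}+\gamma\max_aQ_{t+1}(s_{t+1},a)$.
2. For $0\le i\le p-1$ and monomials $M$ of degree at most $p-1$, let $\hat\Gamma(i,M)$ estimate $\Gamma(i,M)=\mathbb E_t[Q^iM\,(y-Q)]$ within $\alpha$. Find a pair $(i,M)$ that maximizes $|\hat\Gamma|$.
3. If $|\hat\Gamma(i,M)|\le2\alpha$, set $Q_t=Q$ and end the stage. Otherwise replace $Q$ by $\operatorname{clip}\big(Q+\alpha\operatorname{sign}(\hat\Gamma(i,M))\,Q^iM\big)$ and return to step 2.

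The output policy is greedy for $Q_t$ at time $t<n$, and is arbitrary afterwards.

**Lemma 2.** There is $c_p>0$, with $c_2=1$, for which the following holds. Each stage of Algorithm 1 ends after at most $\alpha^{-2}$ updates, and with $\zeta=3p2^{p-1}\alpha$,

$$\|Q^*-Q_t\|_t^p+c_p\|TQ_{t+1}-Q_t\|_t^p\le\|Q^*-TQ_{t+1}\|_t^p+\zeta. \tag{1}$$

*Proof.* Let $f=TQ_{t+1}$. This is the conditional mean of $y$, and it takes values in $[0,1]$. At an update, $\Gamma$ has the sign of $\hat\Gamma$ and $|\Gamma|>\alpha$. Since $|Q^iM|\le1$ and clipping cannot increase the distance to $f$, the quantity $\mathbb E_t(f-Q)^2$ falls by at least $2\alpha^2-\alpha^2$. It is initially at most one, which bounds the number of updates.

At termination, $|\Gamma(i,M)|\le3\alpha$ for all pairs. By Assumption 1, $(Q^*-Q_t)^{p-1}$ is a combination of the functions $Q_t^iM$ whose absolute coefficients sum to at most $2^{p-1}$. Hence

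$$\big|\mathbb E_t[(Q^*-Q_t)^{p-1}(f-Q_t)]\big|\le3\cdot2^{p-1}\alpha.$$

The polynomial $(x-1)^p-x^p+px^{p-1}$ is positive on $\mathbb R$ by strict convexity, so it has a positive minimum $c_p$. By homogeneity, for all real $x$ and $w$,

$$(x-w)^p\ge x^p-px^{p-1}w+c_pw^p.$$

Substitute $x=Q^*-Q_t$ and $w=f-Q_t$, and take expectations. $\blacksquare$

When $\gamma^pA=1$, Lemma 1 gives no contraction. The second term on the left of (1) allows us to cover this case as well.

**Lemma 3.** For every $\epsilon\in(0,1/2)$, there are $n$ and $\zeta>0$, with $n,1/\zeta\le\operatorname{poly}(1/\epsilon)$, such that the following holds. If $Q_0,\dots,Q_n$ take values in $[0,1]$ and satisfy (1) for all $t<n$, then their greedy policy $\pi$ has $J^*-J(\pi)\le\epsilon/2$.

*Proof.* Let $h\ge1$ be the least integer with $(6Ah+1)\gamma^h\le\epsilon/2$. Put

$$\xi=\gamma^h,\qquad N=\lceil2c_p^{-1}(h/\xi)^p\rceil,\qquad n=h(N+1),\qquad\zeta=\xi^p/n.$$

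Write $e_t=\|Q^*-Q_t\|_t$ and $b_t=\|TQ_{t+1}-Q_t\|_t$. Lemma 1 and (1) give

$$e_t^p+c_pb_t^p\le e_{t+1}^p+\zeta. \tag{2}$$

Summing yields $c_p\sum_{t<n}b_t^p\le2$. Thus one of the $N$ blocks $[ih,(i+1)h)$, $1\le i\le N$, has $b_t\le\xi/h$ throughout. Let $t_0\ge h$ be its first index. Telescoping and repeated use of Lemma 1 give

$$\|Q_{t_0}-T^hQ_{t_0+h}\|_{t_0}\le\sum_{i<h}b_{t_0+i}\le\xi.$$

Also $\|T^hQ_{t_0+h}-Q^*\|_\infty\le\gamma^h$, so $e_{t_0}\le2\xi$. By (2), $e_t\le3\xi$ for every $t\le t_0$.

The Bellman equation and the greedy choice of actions imply

$$J^*-J(\pi)\le\sum_{t<h}\gamma^t\,\mathbb E_\pi[V^*(s_t)-Q^*(s_t,a_t)]+\gamma^h\le2\sum_{t<h}\gamma^t\,\mathbb E_\pi\max_a|(Q^*-Q_t)(s_t,a)|+\gamma^h.$$

The law of $s_t$ under $\pi$ is at most $A^t$ times its law under uniform actions. The last expectation is therefore at most $A^{(t+1)/p}e_t$. Since $\gamma^tA^{t/p}\le1$, the total is at most $(6Ah+1)\xi\le\epsilon/2$. $\blacksquare$

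**Theorem 1.** Let $\gamma^pA\le1$ and $\epsilon\in(0,1/2)$. There are $\epsilon$-accurate learners that use only uniformly random actions and have the following costs.

1. With a selection oracle of degree $p-1$: $\operatorname{poly}(1/\epsilon)$ calls and $\operatorname{poly}(1/\epsilon)\log(2m)$ transitions.
2. With statistical queries: $\operatorname{poly}(1/\epsilon)\,m^{p-1}$ queries, with $n,1/\tau\le\operatorname{poly}(1/\epsilon)$.
3. If $p=2$, with a least-squares oracle of radius one and error $1/\operatorname{poly}(1/\epsilon)$: $\operatorname{poly}(1/\epsilon)$ calls and $\operatorname{poly}(1/\epsilon)\log(2m)$ transitions.

*Proof.* Choose $n$ and $\alpha$ from Lemmas 2 and 3. Step 2 is executed at most $n(\alpha^{-2}+1)$ times. Each execution concerns at most $p(m+1)^{p-1}$ expectations of variables in $[-1,1]$. This proves the second claim.

For the first claim, use fresh trajectories at each execution and let $\hat\Gamma$ be the sample mean. By Hoeffding's inequality and a union bound, the stated number of transitions makes all estimates accurate with probability at least $1-\epsilon/2$. The learner stops if a stage exceeds $\alpha^{-2}$ updates. The maximizing pair is found with one oracle call for each $i$, and every iterate is a function of monomials already returned. The failure event adds at most $\epsilon/2$ to the expected loss.

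For the third claim, replace each stage by one least-squares call with target $y$ on fresh samples, followed by clipping. Let the oracle error be $\alpha\le1/9$. Take enough samples that, with probability at least $1-\epsilon/2$, all second moments of $(\phi,y)$ are estimated within $\alpha$ at every stage. The empirical and population losses then differ by at most $4\alpha$ on the unit ball. Hence the returned function $\hat f$ has excess population loss at most $9\alpha$.

Let $f^\circ$ be the $L^2$ projection of $f=TQ_{t+1}$ onto the convex set $\{\phi^T\theta:\|\theta\|_1\le1\}$, which contains $Q^*$. The projection inequality gives

$$\|\hat f-f^\circ\|_t^2\le9\alpha,\qquad\|Q^*-f^\circ\|_t^2+\|f-f^\circ\|_t^2\le\|Q^*-f\|_t^2\le1.$$

Thus $\hat f$ satisfies (1) with $\zeta=6\sqrt\alpha+18\alpha\le12\sqrt\alpha$. Clipping cannot increase either term on the left of (1). Lemma 3 now applies. $\blacksquare$

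All targets used so far are one-step targets. The rest of the paper shows that longer ones cannot enlarge the range of discount factors.

## IV. Hiding the rewards from low-degree monomials

Throughout this section, $\gamma^pA>1$. We construct an MDP $\mathcal G$ around a lock of depth $D$. Random behavior reaches the end of the lock with probability at most of order $A^{-D}$, and the values there are roughly $\gamma^{-D}$. The end therefore contributes little to moments of order at most $p$. Small rewards at the entrance cancel this contribution exactly, and random restarts conceal the current position.

### A. Dynamics and rewards

Choose a rational $\lambda\in(0,\gamma)$ with $\lambda^pA>1$, and put $\delta=1-\lambda/\gamma$. Define

$$v_j=(p+2)\lambda^{-j},\qquad1\le j\le D.$$

Let $Z$ be uniform on $\{1,\dots,p+1\}$. Define a function $u$ on this set by the equations

$$\mathbb E[Z^iu(Z)]=-\Big(\frac{1-\delta}{A}\Big)^{D}v_D^{\,i+1}\,\mathbf 1[i\text{ is odd}],\qquad i=0,\dots,p. \tag{3}$$

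This is a nonsingular Vandermonde system whose matrix does not depend on $D$. Every odd $i\le p$ has $i+1\le p$, so the right-hand sides have absolute value at most $(p+2)^p(\lambda^pA)^{-D}$. This tends to zero as $D$ grows. Fix $D\ge2$ so large that $|u|\le1/2$. This is the only use of the hypothesis $\gamma^pA>1$.

The process has levels $0,1,\dots,D,\bot$. At each time, vectors $z,g\in\mathbb R^{\mathcal A}$ are drawn afresh given the level. The chosen action $a$ then *proposes* a next level.

- **Level $0$.** The entries of $z$ are independent copies of $Z$, and
$$g(a)=u(z(a))-\frac1{A-1}\sum_{b\ne a}u(z(b)).$$
Action $a$ proposes level $1$ with probability $(z(a)-g(a))/(p+2)$, and $\bot$ otherwise. This is a probability because $|g|\le1$.
- **Level $j$, for $1\le j<D$.** The vector $z$ equals $v_j$ at one uniformly chosen action and zero elsewhere, and $g=0$. That action proposes level $j+1$. The others propose $\bot$.
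- **Level $D$.** The vector $z$ equals $v_D$ and $-v_D$ at a uniformly chosen ordered pair of distinct actions, and zero elsewhere. Here $g=z$, and every action proposes $\bot$.
- **Level $\bot$.** Here $z=g=0$, and every action proposes $\bot$.

With probability $1-\delta$, the proposal is accepted and an independent fair sign $\sigma\in\{-1,1\}$ is drawn. With probability $\delta$, the process restarts at level $0$ and $\sigma$ is drawn with mean $\eta g(a)/\delta$. The constant $\eta\in(0,\delta/v_D]$ is fixed below. The reward is $(1-\gamma)(1+\sigma)/2$.

At every level and for every fixed action $a$,

$$\mathbb E[g(a)\mid\text{level}]=0. \tag{4}$$

Under any fixed action sequence, the level is a Markov chain whose kernel does not depend on the actions. Level $0$ proposes level $1$ with probability $1/2$. For $1\le j<D$, level $j$ proposes $j+1$ with probability $1/A$.

Any $D+1$ steps without a restart end at $\bot$. Consequently, the law $\nu$ of the level after $D+1$ steps does not depend on the starting level. It is stationary, and

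$$\nu(0)=\delta,\qquad\nu(D)=\tfrac12\,\delta(1-\delta)^DA^{1-D}. \tag{5}$$

We draw the initial level from $\nu$.

**Lemma 4.** If the level has law $\nu$, then $\mathbb E[z(b)^ig(a)]=0$ for all $a,b\in\mathcal A$ and $0\le i\le p$.

*Proof.* Only levels $0$ and $D$ contribute. Put $\omega=1$ if $b=a$, and $\omega=-1/(A-1)$ otherwise. Since $\mathbb Eu(Z)=0$, the conditional expectation at level $0$ is $\omega\,\mathbb E[Z^iu(Z)]$. At level $D$, it is $\omega\,(2/A)\,v_D^{i+1}\,\mathbf 1[i\text{ is odd}]$. By (3) and (5), the two contributions cancel. $\blacksquare$

### B. Features

The entries of $z$ take finitely many rational values in $[-v_D,v_D]$. Choose an integer $K\ge p$ such that

$$N_b=K\,\frac{z(b)+v_D}{2v_D}$$

is always an integer. At each time and for each action $b$, independently draw a uniformly random string $x^b\in\{0,1\}^K$ with exactly $N_b$ ones.

Let $L=D+2$. The state of $\mathcal G$ consists of the level, $z$, the strings, and a clock equal to $t\bmod L$. Besides the constant feature, there are $F=LAK$ features

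$$\phi_{\ell,b,i}(s,a)=\mathbf 1[\text{clock}=\ell]\;\mathbf 1[a=b]\;x_i^b. \tag{6}$$

**Lemma 5.** For sufficiently small $\eta>0$, the MDP $\mathcal G$ satisfies Assumption 1, and $J^*=1/2+\Delta$ with $\Delta>0$.

*Proof.* For $1\le j\le D$, the number $v_j$ equals $\mathbb E[\max_az(a)\mid\text{level }j]$. Define $v_0\ge1$ and $v_\bot=0$ by the same formula. In each of the four cases above,

$$z(a)=g(a)+\lambda\,\mathbb E[v_{\text{proposal}}\mid s,a].$$

Put $\kappa=(1-\gamma)\eta/2$ and $c_0=\gamma\delta v_0/(1-\gamma)$, and let $Q(s,a)=\frac12+\kappa(c_0+z(a))$. The mean reward is $(1-\gamma)/2+\kappa g(a)$. Since $\gamma(1-\delta)=\lambda$,

$$(TQ)(s,a)=\tfrac12+\kappa\big(g(a)+\lambda\,\mathbb E[v_{\text{proposal}}\mid s,a]+\gamma\delta v_0+\gamma c_0\big)=Q(s,a).$$

Hence $Q=Q^*$, and $\Delta=\kappa\big(c_0+\sum_j\nu(j)v_j\big)>0$.

Finally, $z(a)=(2v_D/K)\sum_{\ell,b,i}\phi_{\ell,b,i}(s,a)-v_D$. Thus $Q^*$ is linear in the features, with coefficient norm at most $1/2+\kappa(c_0+v_D+2v_DLA)$. This is at most one for small $\eta$. $\blacksquare$

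Fix such an $\eta$. A nonempty product of at most $p$ features from (6) is either identically zero or of the form

$$\mathbf 1[\text{clock}=\ell]\;\mathbf 1[a=b]\;Y,\qquad Y=\prod_{i\in U}x_i^b,\quad|U|\le p.$$

Observing it along a trajectory, for all actions, amounts to observing the bits $Y_t$ at the times $t\equiv\ell\pmod L$.

**Theorem 2.** Let $\gamma^pA>1$. Fix any such monomial of $\mathcal G$ and any action sequence. Then the signs $\sigma_t$, $t\ge0$, and the bits $Y_t$, $t\equiv\ell$, are mutually independent. The signs are fair, and the bits have a common law that does not depend on the actions.

*Proof.* It suffices to compute

$$\mathbb E\Big[\prod_{t\in I}Y_t\prod_{t\in W}\sigma_t\Big] \tag{7}$$

for finite sets $I$ and $W$, where all times in $I$ are congruent to $\ell$. Let $j_t$ denote the level at time $t$.

Suppose first that $W$ contains a time $t\not\equiv\ell$. Given the history up to the determination of $j_{t+1}$, the expected product of all later factors is a function $\Psi(j_{t+1})$. The sign is biased only at a restart, so (4) gives

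$$\mathbb E\big[\sigma_t\Psi(j_{t+1})\mid\text{history up to the determination of }j_t\big]=\eta\,\Psi(0)\,\mathbb E[g(a_t)\mid j_t]=0.$$

The earlier factors are fixed by this conditioning. Hence (7) vanishes.

Otherwise, all times in $I\cup W$ are congruent to $\ell$. Since $L-1=D+1$, the level $j_{t+L}$ has law $\nu$ whatever $j_{t+1}$ is. The pairs $(Y_t,\sigma_t)$, $t\equiv\ell$, are therefore independent, and each is generated from a level with law $\nu$.

For one pair, $\mathbb E\sigma_t=0$ by (4). Given the level and $z$, the variables $Y_t$ and $\sigma_t$ are independent, and

$$\mathbb E[Y_t\mid j_t,z]=\prod_{i=0}^{|U|-1}\frac{N_b-i}{K-i}=:P(z(b)),$$

where $P$ is a polynomial of degree at most $p$. Lemma 4 gives $\mathbb E[Y_t\sigma_t]=\eta\,\mathbb E[P(z(b))g(a_t)]=0$. Thus all the moments (7) agree with those of the claimed product law. $\blacksquare$

A first consequence concerns the projected $n$-step equation. In policy evaluation, its solution is exact for large $n$ whenever the value function is representable [2]. The corresponding statement for control is false.

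**Corollary 1.** In $\mathcal G$, let $\beta$ be the uniform policy and $T_\beta$ its Bellman operator on action values. Let $\Pi$ be the projection onto the feature span under the stationary distribution of $\beta$. The constant function $\bar Q=1/2$ has $\beta$ as a greedy policy, and

$$\bar Q=\Pi\,T_\beta^{\,n}\bar Q\qquad\text{for every }n\ge1,$$

although $Q^*$ lies in the feature span and $J(\beta)=J^*-\Delta$.

*Proof.* By (4), $T_\beta^n\bar Q=1/2+\kappa g$ for all $n\ge1$, and $J(\beta)=1/2$. Lemma 4 with $i\le1$ shows that $g$ is orthogonal to every feature. $\blacksquare$

A spurious solution does not by itself exclude other algorithms. The next two sections treat all learners in the models of Section II.

## V. Multi-step learning with regression and selection oracles

**Theorem 3.** Let $\gamma^pA>1$. There are $\epsilon,c>0$, depending only on $(\gamma,A,p)$, such that the following holds for all sufficiently large $m$. Every $\epsilon$-accurate learner with a selection oracle of degree at most $p$ needs at least $cm$ calls, whatever the number of trajectories, their lengths, and the rule for choosing actions.

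*Proof.* Let $q=\lfloor(m-1)/F\rfloor$. Run $q$ copies of $\mathcal G$ with independent randomness, a common clock and common actions. The features are those of all the copies, one constant, and zero functions to bring the total to $m$.

In the MDP $\mathcal M_i$, $1\le i\le q$, the reward is that of copy $i$. The optimal action-value function of copy $i$ solves the Bellman equation of $\mathcal M_i$. Hence Assumption 1 holds and $J^*=1/2+\Delta$. In a reference MDP $\mathcal M_0$, the reward uses an independent fair sign, so every policy has value $1/2$. Write $\mathbb P_i$ for probabilities in $\mathcal M_i$.

*Step 1: one monomial reveals nothing.* Fix a monomial $M$ of degree at most $p$ in the features of copy $i$. Consider a record consisting of the actions, the rewards, the states of all other copies, and the values of $M$. For every fixed action sequence, Theorem 2 shows that this record has the same law in $\mathcal M_i$ and $\mathcal M_0$.

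The same holds over many trajectories, when actions and stopping times depend on the past record and on independent randomness. Indeed, the probability of a record is the product of its fixed-action probabilities and the probabilities of the learner's choices. Both factors agree in the two MDPs. In particular, a policy that uses no feature of copy $i$ has value $1/2$ in $\mathcal M_i$.

*Step 2: the oracle rarely returns the rewarded copy.* Let the learner make at most $R$ calls. Let $H_i$ be the event that some returned monomial contains a feature of copy $i$.

Consider a modified run in which the oracle ignores all monomials that contain such a feature. For each nonempty monomial $M$ of degree at most $p$ in copy $i$, define an event $E_{i,M}$ of this run. It occurs if, at some call, an admissible monomial $MM'$ outranks the returned monomial, where $M'$ contains no feature of copy $i$.

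The actual and modified runs agree until one of these events occurs, and at that call the actual oracle returns a monomial involving copy $i$. In either MDP, therefore, $H_i$ has the same probability as $\bigcup_ME_{i,M}$.

Each $E_{i,M}$ is determined by the learner's randomness and the record of Step 1. There are at most $(F+1)^p$ choices of $M$, so

$$\mathbb P_i(H_i)\le\sum_M\mathbb P_i(E_{i,M})=\sum_M\mathbb P_0(E_{i,M})\le(F+1)^p\,\mathbb P_0(H_i).$$

A returned monomial involves at most $p$ copies, which gives $\sum_i\mathbb P_0(H_i)\le pR$.

*Step 3: conclusion.* If $R\le q/(2p(F+1)^p)$, then $\mathbb P_i(H_i)\le1/2$ for some $i$. Outside $H_i$, the output policy has value $1/2$ by Step 1. The expected loss in $\mathcal M_i$ is thus at least $\Delta/2$. Take $\epsilon=\Delta/5$. $\blacksquare$

Theorems 1 and 3 classify every triple $(\gamma,A,k)$. Put $p=2\lceil k/2\rceil$, so that $p-1\le k\le p$. If $\gamma^pA\le1$, the number of calls to a degree-$k$ oracle can be made independent of $m$ at every accuracy. Otherwise, at some accuracy, the learner needs a constant fraction of the $m$ calls that would reveal every feature.

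**Corollary 2.** Let $\gamma^2A>1$. There are $\epsilon,c>0$, depending only on $(\gamma,A)$, such that the following holds for all sufficiently large $m$. Every $\epsilon$-accurate learner with a least-squares oracle of radius $B$ and error $\alpha$ needs at least $cm/\lceil16B^2/\alpha\rceil$ calls.

*Proof.* Implement the oracle by the Frank–Wolfe method, started at zero. For a differentiable convex function with curvature constant $C$ on a compact convex set, $N\ge1$ steps with exact linear minimization give error at most $2C/(N+2)$ [19, Theorem 1]. For the loss in Definition 1,

$$C=\sup_{\|\theta\|_1,\|\theta'\|_1\le B}\ 2\sum_jw_j\big(\phi(s_j,a_j)^T(\theta-\theta')\big)^2\le8B^2.$$

Each step selects the feature with the largest absolute weighted correlation with the current residual. This is one selection call of degree one. A least-squares call therefore costs at most $\lceil16B^2/\alpha\rceil$ selection calls. Apply Theorem 3 with $p=2$. $\blacksquare$

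## VI. Multi-step learning with statistical queries

We now let the learner inspect all features jointly. The same threshold separates linear cost from at least quadratic cost. The proof applies the orthogonality argument of [20] to $\mathcal G$.

**Theorem 4.** Let $\gamma^2A>1$. There is $\epsilon>0$, depending only on $(\gamma,A)$, with the following property. For every horizon $n$ there is $c_n>0$ such that, for all sufficiently large $m$, every $\epsilon$-accurate learner needs at least $c_n\tau^2m^2$ statistical queries of horizon $n$ and tolerance $\tau$.

*Proof.* Take $\mathcal G$ with $p=2$. For large $m$, Bertrand's postulate gives a prime $q\ge F$ with $m/(4F)\le q\le(m-1)/F$. Arrange $Fq$ feature slots in $F$ rows of length $q$, one row for each feature in (6). The remaining features are one constant and zero functions.

A secret is a pair $S=(S_0,S_1)\in\mathbb F_q^2$. In row $f\in\{0,\dots,F-1\}$, place the genuine feature in slot $S_0+S_1f$. Fill the other slots with decoys. A decoy has the form (6), with $x_i^b$ replaced by a fresh independent bit of the same mean. That mean lies in $(0,1)$, since level $\bot$ has positive probability. The decoys do not affect $Q^*$, so Assumption 1 holds and $J^*=1/2+\Delta$.

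Let $P_S$ be the law of the observed $n$-step trajectory under uniform actions. Let $P_0$ be its law when all slots hold decoys and the signs are independent and fair. The likelihood ratio $\Lambda_S=dP_S/dP_0$ depends only on the actions, the signs and the $F$ slots selected by $S$. It is therefore bounded by a constant $C_n$ independent of $q$.

By Theorem 2, the conditional expectation of $\Lambda_S$ under $P_0$, given the actions, the signs and at most one slot, equals one. Distinct secrets $S$ and $S'$ share at most one slot. Given the actions, the signs and any shared slot, $\Lambda_S$ and $\Lambda_{S'}$ are independent under $P_0$. Hence

$$\mathbb E_0[(\Lambda_S-1)(\Lambda_{S'}-1)]=0,\qquad\mathbb E_0(\Lambda_S-1)^2\le C_n.$$

Bessel's inequality gives, for every function $\psi$ of the trajectory,

$$\sum_S(\mathbb E_S\psi-\mathbb E_0\psi)^2\le C_n\|\psi\|_\infty^2. \tag{8}$$

For the secret $S$, let the oracle answer $\mathbb E_0\psi$ whenever this is valid, and $\mathbb E_S\psi$ otherwise. Fix the learner's random seed, and consider the run in which all of its at most $R$ queries receive the answers $\mathbb E_0\psi$. Let $\hat\pi$ be the output. By (8), this is the actual run for all but $RC_n/\tau^2$ secrets.

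Choose $h$ with $\gamma^h\le\Delta/4$. Let $\psi$ be the importance-weighted $h$-step discounted return of $\hat\pi$. Then $\|\psi\|_\infty\le A^h$ and $\mathbb E_0\psi\le1/2$. By (8) at horizon $h$, we have $\mathbb E_S\psi\le1/2+\Delta/4$ for all but $C'=16C_hA^{2h}/\Delta^2$ secrets. For each of the remaining secrets, $J(\hat\pi)\le1/2+\Delta/2$.

If $RC_n/\tau^2+C'\le q^2/2$, the loss is at least $\Delta/2$ for at least half of the secrets, for every seed. Some secret then has expected loss at least $\Delta/4$. With $\epsilon=\Delta/5$ and $q^2\ge4C'$, an $\epsilon$-accurate learner must therefore have $R\ge\tau^2q^2/(4C_n)$. $\blacksquare$

In particular, consider any control method whose iteration consists of $O(m)$ bounded expectations over $n$-step trajectories, computed to a fixed tolerance. Above the threshold, it needs $\Omega(m)$ iterations to reach this accuracy, for every fixed $n$. At or below the threshold, Algorithm 1 with $p=2$ needs a number of such iterations independent of $m$.

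## VII. Conclusion

For control with bounded features and an $\ell_1$-bounded linear $Q^*$, the condition $\gamma^2A\le1$ is necessary and sufficient both for a number of approximate least-squares fits independent of $m$ and for $O(m)$ statistical queries. One-step backups attain this boundary, and multi-step returns do not move it. For selection oracles of degree $k$, the boundary is exactly $\gamma^{2\lceil k/2\rceil}A=1$.

The lower bounds are worst-case statements in the stated black-box models, at an accuracy that depends on $\gamma$, $A$ and the degree. They do not apply to a simulator that can restart from visited states. The exact statistical query exponent above the first threshold remains undetermined here. For $\gamma^4A\le1<\gamma^2A$, Theorems 1 and 4 place it between two and three.
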